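# EM Learns a Gaussian from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard method for fitting a multivariate Gaussian to a table with missing entries is the EM algorithm. The likelihood it climbs is nonconcave and can be unbounded, and existing guarantees for this model are local or concern only stationarity. We ask whether EM learns the distribution when the set of observed coordinates is drawn from an arbitrary unknown distribution, independently of the values. We show that it does. From every initialization, unmodified EM reaches total variation error $\epsilon$ on the observed coordinates. The numbers of samples and iterations are polynomial in the dimension $d$, in $1/\epsilon$, and in the initial divergence, which for a diffuse start is logarithmic in the condition number $\kappa$. A slightly inflated M-step removes $\kappa$ from the sample complexity altogether. A further refinement gives a polynomial-time learner that uses $\tilde O(d^2/\epsilon^2+d^2\min\{d,\log\kappa\}/\epsilon)$ samples. The first term is necessary even when nothing is missing.

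## 1 Introduction

Training data are rarely complete. Consider a survey in which each respondent sees a randomly assigned subset of the questions. With many questions, nobody answers all of them, no two respondents answer the same ones, and some pairs of questions may never appear together. How should we fit a joint model to the answers?

For the Gaussian model, the usual procedure is to impute the missing statistics under the current fit, refit, and repeat. This is one of the original examples of the EM algorithm [DLR77]. Doubts about its output are as old as the algorithm. In the published discussion of that paper, Murray [Mur77] gave a bivariate dataset whose likelihood has two maxima and a saddle point. General theory guarantees approach to a stationary point [Wu83, KKS21], but does not say that this point is a good estimate.

Finite-sample analyses have instead estimated each covariance entry from the rows in which both coordinates appear. Entrywise accuracy, however, controls total variation only after paying for the condition number. This cost is largest when the variables are strongly correlated, which is when imputation is most useful. With complete data there is no such cost, and $O(d^2/\epsilon^2)$ samples suffice for every covariance.

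Under arbitrary missingness the parameters need not be identifiable, so we ask for accuracy on the coordinates that a new record reveals. Does EM achieve this from an arbitrary start? Can any efficient algorithm achieve it with a number of samples that does not depend on the covariance?

### 1.1 Contributions

We answer both questions affirmatively, for every distribution of missingness patterns that is independent of the values.

First, we prove what is, to our knowledge, the *first global convergence guarantee for EM on a Gaussian with general missingness patterns* (Theorem 3.5). It applies to the unmodified algorithm, with unknown mean and covariance, run on a single sample. It implies an $O(1/T)$ rate for population EM from every initialization.

Second, we show that a slightly inflated version of EM learns from $\tilde O(d^3/\epsilon^2)$ samples, *whatever the condition number*, and has an observable stopping rule (Theorem 4.1).

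Finally, we refine the estimate to obtain the optimal leading term $d^2/\epsilon^2$ (Theorem 4.2). The resulting bound is optimal up to logarithmic factors whenever $\epsilon\le 1/\min\{d,\log\kappa\}$.

### 1.2 Related Work

**Convergence of EM:** Convergence to stationary points is studied in [Wu83], with nonasymptotic rates for exponential families in [KKS21]. Local statistical guarantees, including for regression with missing covariates, appear in [BWY17]. Global guarantees are known for a few models, such as balanced mixtures of two Gaussians [XHM16, DTZ17] and Gaussian trees with one latent node [DDK22]. They fail for mixtures of three Gaussians [JZB+16]. In our model, the bivariate likelihood equations already have nine complex solutions [HS09].

**Covariance Estimation with Missing Entries:** The estimators of [Lou14, CZ16] combine pairwise statistics. Their errors are measured on the scale of the largest variances and depend on how often pairs are observed. The self-censoring algorithm of [BDGW25] allows missingness to depend on the values, and assumes that every pair is observed with probability bounded below. Statistical and computational barriers for value-dependent missingness are given in [VPHK26]. For linear covariance models, [ZUR17] identify a region of concavity around the sample covariance. In our setting a pattern may occur only once, so it has no usable sample covariance.

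**Polynomial Methods for Generalization:** Sign-pattern counting for real-parameter classes is due to [War68, GJ95]. In [PSS22], random interventions are treated as PAC examples, and approximate invariance is written as a polynomial threshold to avoid faithfulness assumptions. Lemma 3.4 is an argument of this type for missingness patterns. Our refinement step adapts recursive preconditioning from private covariance estimation [KLSU19] and the exchangeability bound for leverage scores of [CLM+15].

## 2 Model

### 2.1 Gaussian Model

Let $Y$ be a nondegenerate Gaussian vector in $\mathbb R^{d-1}$, $d\ge2$, with unknown mean and covariance. Put $X=(1,Y)$ and $\Sigma=\mathbb E[XX^\top]\succ0$.

A matrix $\Gamma\succeq0$ with first column $\gamma$ and $\Gamma_{11}>0$ describes a Gaussian $\mathcal N_\Gamma$, with mean $\gamma/\Gamma_{11}$ and covariance $\Gamma-\gamma\gamma^\top/\Gamma_{11}$. Thus $\mathcal N_\Sigma$ is the law of $X$. When a scale is needed, we assume
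$$\sigma^2I/\kappa\preceq\Sigma\preceq\sigma^2I$$
with $\sigma$ known. For $A,B\succ0$, let
$$D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-d .$$
This is twice the KL divergence between centered Gaussians with covariances $A$ and $B$.

### 2.2 Masks

A *mask* is a set $S\subseteq[d]$ of observed coordinates, with $1\in S$. We write $\Gamma_S$ for the principal submatrix on $S$. The marginal of $\mathcal N_\Gamma$ on $S$ is $\mathcal N_{\Gamma_S}$.

**Distributions over Masks and Sampling Model:** Let $\mathcal D$ be an arbitrary unknown distribution over masks. We observe $n$ independent pairs $(S_k,(X_k)_{S_k})$, where $S_k\sim\mathcal D$ is independent of $X_k\sim\mathcal N_\Sigma$. That is, the data are missing completely at random. We write $\operatorname{avg}_k$ for $\frac1n\sum_{k=1}^n$.

### 2.3 The EM Algorithm

For $\Gamma\succ0$, let $K=\Gamma^{-1}$, and let $K_k$ be $(\Gamma_{S_k})^{-1}$ padded with zeros to size $d\times d$. The EM map is
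$$\mathsf M(\Gamma)=\operatorname{avg}_k\big[\Gamma K_kX_kX_k^\top K_k\Gamma+\Gamma-\Gamma K_k\Gamma\big].\tag{1}$$
The $k$th term is the conditional second moment of $X$ under $\mathcal N_\Gamma$, given the observed coordinates. So (1) is the usual EM update of the mean and covariance. Let
$$F(\Gamma)=\operatorname{avg}_k\big[X_k^\top K_kX_k+\log\det\Gamma_{S_k}\big].$$
The basic EM inequality [DLR77] states that, whenever $\Gamma,\Gamma',\mathsf M(\Gamma)\succ0$,
$$F(\Gamma')-F(\Gamma)\le D(\mathsf M(\Gamma),\Gamma')-D(\mathsf M(\Gamma),\Gamma).\tag{2}$$
In particular, EM never increases $F$.

## 3 PAC Guarantees for EM

### 3.1 Motivation for the Guarantee

Three examples show what a guarantee must allow for.

**Example 3.1 (Nonidentifiability).** If two coordinates are never observed together, the data need not determine their covariance. We therefore measure error on a fresh mask from $\mathcal D$.

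**Example 3.2 (Unbounded likelihood).** Let $Y$ be bivariate. Suppose that one record is complete and every other record reveals one coordinate. Gaussians that concentrate on a slanted line through the complete record have likelihood tending to infinity. So there may be no maximum likelihood estimate for EM to converge to.

**Example 3.3 (Strong correlation).** Let $Y$ be a low-rank signal plus noise of tiny variance, and reveal each coordinate with probability $1/2$. With polynomially many records, typically none is complete and no mask repeats. Accuracy in total variation requires estimating the noise variance on its own scale, far below the $n^{-1/2}$ error of pairwise averages.

### 3.2 PAC Formulation

The error of a candidate $\Gamma$ is
$$\operatorname{TV}(\Gamma)=\mathbb E_{S\sim\mathcal D}\,d_{\rm TV}(\mathcal N_{\Gamma_S},\mathcal N_{\Sigma_S}).$$
We control it through the loss
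$$\ell_S(\Gamma)=\min\big\{1,\ \|\Sigma_S^{-1/2}\Gamma_S\Sigma_S^{-1/2}-I\|_F^2\big\}.$$
Write $L(\Gamma)=\mathbb E_S\ell_S(\Gamma)$ and $\hat L(\Gamma)=\operatorname{avg}_k\ell_{S_k}(\Gamma)$. The letters $c,C$ denote positive absolute constants. For a sufficiently large absolute constant $C_0$ and $\delta\in(0,1/2)$, put
$$\nu=C_0d^2\log(nd/\delta).$$

We use two classical results.

**Lemma 3.1 ([War68, GJ95]).** Any $s\ge m$ real polynomials of degree at most $q$ in $m$ variables realize at most $(8eqs/m)^m$ sign patterns in $\{-,0,+\}^s$.

**Lemma 3.2 (Relative VC inequality [AS93]).** Suppose a class of events has at most $N$ traces on any $2n$ points. With probability $1-\delta$ over $n$ independent draws, every event in the class, with probability $P$ and empirical frequency $\hat P$, satisfies $P\le2\hat P+4\log(4N/\delta)/n$.

The next two lemmas reduce learning to accuracy on the training masks. Their proofs are in Appendix B.

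**Lemma 3.3.** $\operatorname{TV}(\Gamma)\le4\,\mathbb E_S\sqrt{\ell_S(\Gamma)}\le4\sqrt{L(\Gamma)}$.

**Lemma 3.4.** With probability $1-\delta/10$, for all symmetric $\Gamma$ and $\alpha\in\{1/2,1\}$,
$$\mathbb E_S\,\ell_S(\Gamma)^\alpha\le2\operatorname{avg}_k\ell_{S_k}(\Gamma)^\alpha+\nu/n .$$

### 3.3 Global Convergence

**Theorem 3.5.** For every $\Sigma$ and $\mathcal D$, the following holds with probability at least $1-\delta$, simultaneously for all $\Gamma_0\succ0$. Let $\Gamma_{t+1}=\mathsf M(\Gamma_t)$ and $\rho=d+D(\Sigma,\Gamma_0)$. For every integer $1\le T\le cn/(\rho\nu)$, the iterates up to $\Gamma_T$ are positive definite and
$$L(\Gamma_T)\le C\rho^3/T .$$

Thus $\operatorname{TV}(\Gamma_T)\le\epsilon$ after $T=O(\rho^3/\epsilon^2)$ iterations, given $\tilde O(d^2\rho^4/\epsilon^2)$ samples. For $\Gamma_0=\sigma^2I$ we have $\rho\le d\log(e\kappa)$.

*Proof Sketch.* The potential is $D(\Sigma,\Gamma_t)$, a divergence between the *complete* distributions. The data may not identify this quantity. Nevertheless, up to sampling error, each EM step decreases it by at least $c\hat L(\Gamma_t)/\rho$. The sampling error is controlled for all $\Gamma$ at once, since the matrices $K_k$ are rational functions of $\Gamma$. Some iterate is therefore accurate, and (2) transfers this to the last one. See Appendix D for the proof. ∎

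**Corollary 3.6.** Replace the average in (1) by an expectation. The resulting population iterates satisfy $L(\Gamma_T)\le C\rho^3/T$ for all $\Gamma_0\succ0$ and $T\ge1$. If every pair of coordinates is observed together with positive probability, then $\Gamma_T\to\Sigma$.

*Proof.* The map (1) is continuous in $\Gamma$ and in finitely many sample averages. Its population version is positive definite, by letting $n\to\infty$ in Lemma C.1. So for fixed $T$, the sample iterates converge almost surely to the population iterates, and Theorem 3.5 passes to the limit. Finally, $L(\Gamma_T)\to0$ forces $(\Gamma_T)_S\to\Sigma_S$ for every $S$ in the support of $\mathcal D$. ∎

**Comparison to Alternating Minimization:** Using the divergence from an optimum as a potential is classical for convex families of distributions [CT84]. Gaussians are not closed under mixtures, so that argument does not apply. Its role here is played by a completion of squares in the precision matrices (Lemma C.2).

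## 4 Sample Complexity without a Condition Number

In Theorem 3.5, the permitted number of iterations is proportional to $n$, and a diffuse start may need a number of iterations that grows with $\kappa$. To let the iteration run indefinitely, we prevent the collapse in Example 3.2. Regularizing EM against singular solutions is common practice [Sch97]. Our regularization is multiplicative, so it places no floor under the eigenvalues.

**Inflated EM:** Put $\lambda=64\nu/n$ and $\Gamma_0=\sigma^2I$. Obtain $\Gamma_{t+1}$ from $\mathsf M(\Gamma_t)/(1-\lambda)$ by lowering each eigenvalue above $\sigma^2$ to $\sigma^2$. Return $\hat\Gamma=\Gamma_t$ for the first $t$ with $D(\Gamma_{t+1},\Gamma_t)\le n^{-6}$.

**Theorem 4.1.** Let $n\ge128\nu$. With probability at least $1-\delta$, inflated EM stops within $O(n^6d\log(n\kappa))$ iterations, and its output satisfies
$$\Sigma\preceq n\hat\Gamma,\qquad L(\hat\Gamma)\le Cd^3\log(nd/\delta)/n .$$

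*Proof Sketch.* Up to a sampling error of order $(1+\|K\|)\nu/n$, in coordinates where $\Sigma=I$, the derivative of $F$ toward $\Sigma$ is at most $-c\hat L(\Gamma)$. Inflation corresponds to the penalty $-\lambda\log\det\Gamma$, whose derivative absorbs the part of this error that grows with $K$. See Appendix E. ∎

**Theorem 4.2.** Given $\sigma$, $\kappa$ and $\epsilon\in(0,1/2)$, there is an algorithm that uses
$$n=\tilde O\!\left(\frac{d^2}{\epsilon^2}+\frac{d^2\min\{d,\log\kappa\}}{\epsilon}\right)$$
samples and $\operatorname{poly}(n,\log\kappa)$ time, and with probability at least $0.9$ returns $\hat\Gamma\succeq0$ with $\operatorname{TV}(\hat\Gamma)\le\epsilon$. Here $\tilde O$ hides only powers of $\log(d/\epsilon)$.

The proof is in Appendix F. Even with complete data, $\Omega(d^2/\epsilon^2)$ samples are necessary [DMR20].

**Scope:** Running times count exact real arithmetic and eigendecompositions, and we have not optimized the iteration bounds. All results require the mask to be independent of the values. We do not know whether the second term in Theorem 4.2 can be removed. It exceeds the lower bound by at most a factor of $d$.

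## References

- [AS93] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
- [BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. *AISTATS*, 2025.
- [BWY17] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm. *Ann. Statist.*, 2017.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [CT84] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.
- [CZ16] T. Cai, A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.*, 2016.
- [DDK22] Y. Dagan, C. Daskalakis, V. Kandiros. EM's convergence in Gaussian latent tree models. *COLT*, 2022.
- [DLR77] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
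- [DMR20] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.
- [DTZ17] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [HS09] S. Hoşten, S. Sullivant. The algebraic complexity of maximum likelihood estimation for bivariate missing data. In *Algebraic and Geometric Methods in Statistics*, 2009.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. 1997.
- [JZB+16] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- [KKS21] F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM. *AISTATS*, 2021.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
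- [Lou14] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
- [Mur77] G. Murray. Contribution to the discussion of [DLR77]. *JRSS B*, 1977.
- [PSS22] A. Parulekar, K. Shanmugam, S. Shakkottai. PAC generalization via invariant representations. arXiv:2205.15196.
- [Sch97] J. Schafer. *Analysis of Incomplete Multivariate Data*. 1997.
- [VPHK26] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- [Wu83] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- [XHM16] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.
- [ZUR17] P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

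## Appendix A: Notation

We write $\|\cdot\|$ for the Euclidean and operator norms.

Unless stated otherwise, we work in whitened coordinates. Choose an invertible $\Omega$ such that $x=\Omega X=(1,g)$ with $g$ standard Gaussian. Replace $\Gamma$ by $\Omega\Gamma\Omega^\top$, and replace $K$ and $K_k$ by $\Omega^{-\top}K\Omega^{-1}$ and $\Omega^{-\top}K_k\Omega^{-1}$. Then $\Sigma=I$, formula (1) holds with $x_k$ in place of $X_k$, and $D$ is unchanged.

Let $U_k$ be an orthonormal basis of $\Omega^{-\top}\mathbb R^{S_k}$. Put $\Pi_k=U_kU_k^\top$ and $s_k=|S_k|$. Then
$$K_k=U_k(U_k^\top\Gamma U_k)^{-1}U_k^\top,\qquad \ell_{S_k}(\Gamma)=\min\{1,\|U_k^\top\Gamma U_k-I\|_F^2\}.$$
The matrix $\Gamma^{1/2}K_k\Gamma^{1/2}$ is an orthogonal projection of rank $s_k$. Hence
$$K_k\Gamma K_k=K_k,\qquad \operatorname{tr}(K_k\Gamma)=s_k,\qquad 0\preceq K_k\preceq K.$$

Put $\beta_k=\|K_k-\Pi_k\|_F$. For symmetric $A$, the bound $\|A-I\|_F\le1/2$ implies $\|A^{-1}-I\|_F\le2\|A-I\|_F$. Applying this in both directions gives
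$$\tfrac14\ell_{S_k}(\Gamma)\le\min\{1,\beta_k^2\}\le4\ell_{S_k}(\Gamma).\tag{3}$$

Let $\varphi(a)=a-1-\log a=\int_1^a\frac{u-1}{u}\,du$. Then
$$\frac{(a-1)^2}{2\max\{1,a\}}\le\varphi(a)\le\frac{(a-1)^2}{2\min\{1,a\}},\qquad a\le2\varphi(a)+2.\tag{4}$$

Let $\Gamma^+\succ0$ have inverse $K^+$. If $D(\Gamma^+,\Gamma)\le1/20$, every eigenvalue $a$ of $K\Gamma^+$ is at least $1/2$, so $(1/a-1)^2\le8\varphi(a)$. In that case,
$$\|\Gamma^{1/2}K^+\Gamma^{1/2}-I\|_F^2\le8D(\Gamma^+,\Gamma).\tag{5}$$

## Appendix B: Auxiliary Proofs

*Proof of Lemma 3.3.* Fix $S$ and apply the affine map that standardizes the observed Gaussian coordinates. The construction of $\mathcal N_\Gamma$ commutes with this map, so we may assume $\Sigma_S=I$. Let $b=\|\Gamma_S-I\|_F$.

Suppose $b\le1/4$. On the nonconstant coordinates, $\mathcal N_{\Gamma_S}$ has mean of norm at most $2b$ and covariance within $2b$ of $I$ in Frobenius norm. By (4), its KL divergence from the standard Gaussian is at most $4b^2$. Pinsker's inequality gives distance at most $2b$.

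If $b>1/4$, the distance is at most $1\le4\sqrt{\ell_S}$. Average over $S$ and use Jensen's inequality. ∎

*Proof of Lemma 3.4.* For each $S$, the condition $\|\Sigma_S^{-1/2}\Gamma_S\Sigma_S^{-1/2}-I\|_F^2>\tau$ is a quadratic inequality in $(\Gamma,\tau)$. By Lemma 3.1, these events have at most $(Cn)^{d^2+1}$ traces on $2n$ masks. Lemma 3.2 gives, for all $\Gamma$ and $\tau\in[0,1)$,
$$\mathbb P_S[\ell_S(\Gamma)>\tau]\le2\operatorname{avg}_k\mathbf 1\{\ell_{S_k}(\Gamma)>\tau\}+\nu/n .$$
Integrate against $\alpha\tau^{\alpha-1}\,d\tau$. ∎

For symmetric $A$, let $\Lambda(A)=\log\mathbb E\exp(x^\top Ax)$. This function is monotone in the semidefinite order.

**Lemma B.1.** If $\|A\|\le1/8$, then $\Lambda(A)\le\operatorname{tr}A+4\|A\|_F^2$. For every symmetric $A$, $\operatorname{Var}(x^\top Ax)\le2\|A\|_F^2$.

*Proof.* Write $x^\top Ax-\operatorname{tr}A=2a^\top g+(g^\top A'g-\operatorname{tr}A')$, where $a$ and $A'$ are blocks of $A$. The variance is $4\|a\|^2+2\|A'\|_F^2\le2\|A\|_F^2$.

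For a standard normal $z$ and $|t|\le1/4$, we have $\log\mathbb Ee^{t(z^2-1)}\le2t^2$. Cauchy–Schwarz therefore gives $\Lambda(A)-\operatorname{tr}A\le4\|a\|^2+4\|A'\|_F^2$. ∎

Condition on the masks. A family of tuples $(A_1(\theta),\dots,A_n(\theta))$ of symmetric $d\times d$ matrices is *tame* if:

1. it is specified without reference to the $x_k$, and $\theta$ ranges over a subset of $\mathbb R^m$ with $m\le3d^2$;
2. $\|A_k(\theta)\|\le n$ throughout;
3. each $A_k$ is given by one of two formulas, selected by the sign of a polynomial in $\theta$, and the entries in each formula are ratios of polynomials in $\theta$. All these polynomials have degree at most $20d$.

The entries of $K_k$ are ratios of polynomials in $\Gamma$ of degree at most $d$, with the common positive denominator $\det(U_k^\top\Gamma U_k)$. This verifies condition 3 for every family used below. The parameter set may be unbounded.

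**Lemma B.2.** For a tame family, with probability at least $1-\delta/10$, every $\theta$ satisfies
$$\operatorname{avg}_k x_k^\top A_k(\theta)x_k\le\operatorname{avg}_k\Lambda(A_k(\theta))+\nu/n .$$

*Proof.* Round every entry of every $A_k(\theta)$ down to a multiple of $\zeta=\delta/(40nd^2)$, and then subtract $d\zeta I$. The resulting matrices satisfy
$$B_k\preceq A_k(\theta)\preceq B_k+2d\zeta I .$$
The tuple $(B_k)$ is determined by the signs of the selectors, the denominators, and the polynomials "numerator minus $j\zeta$ times denominator" for integers $|j|\le n/\zeta+1$. There are $\operatorname{poly}(nd/\delta)$ such polynomials. By Lemma 3.1, the number of distinct tuples is at most $N=\exp(Cd^2\log(nd/\delta))$.

Discard tuples with some $\Lambda(B_k)=\infty$, for which the claim is trivial. The $x_k$ are independent of the masks. So Markov's inequality and a union bound show that, with probability $1-\delta/20$, every remaining tuple satisfies
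$$\sum_kx_k^\top B_kx_k\le\sum_k\Lambda(B_k)+\log(20N/\delta).$$
Markov's inequality also gives $2d\zeta\sum_k\|x_k\|^2\le1$ with probability $1-\delta/20$. Since $\Lambda(B_k)\le\Lambda(A_k(\theta))$, the lemma follows when $C_0$ is large. ∎

We apply Lemma B.2 to six families: the constant family $I/8$, one each in Lemmas C.1–C.3, and two in Lemma C.4. Appendices C–E take place on the event that these six bounds and Lemma 3.4 all hold, which has probability at least $1-\delta$. Since the bounds are uniform, we may substitute parameters that depend on the data.

We assume $n\ge32\nu$, as follows from the hypotheses of Theorems 3.5 and 4.1. The constant family and Lemma B.1 then give
$$\operatorname{avg}_k\|x_k\|^2\le2d.\tag{6}$$

## Appendix C: One Step of EM

### C.1 The precision grows slowly

**Lemma C.1.** For every $\Gamma\succ0$,
$$\mathsf M(\Gamma)\succeq(1-16\nu/n)(K+2I)^{-1}.$$

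*Proof.* Take $w$ with $w^\top(K+2I)^{-1}w=1$, and put $w_k=K_k\Gamma w$. By (1),
$$w^\top\mathsf M(\Gamma)w=\operatorname{avg}_k\big[\langle w_k,x_k\rangle^2+(w-w_k)^\top\Gamma(w-w_k)\big].$$
Minimizing a quadratic gives
$$\min_u\big\{\|u\|^2/2+(w-u)^\top\Gamma(w-u)\big\}=w^\top(K+2I)^{-1}w=1 .$$
So, with $r_k=\min\{2,\|w_k\|^2\}$, the second term in the average is at least $1-r_k/2$.

Shrink $w_k$ to a vector $\bar w_k$ of squared norm $r_k$. The family $A_k=-\bar w_k\bar w_k^\top/16$, with parameter $(\Gamma,w)$, is tame. Lemma B.1 gives
$$\Lambda(A_k)\le-r_k/16+r_k^2/64\le-r_k/32 .$$
By Lemma B.2,
$$\operatorname{avg}_k\langle w_k,x_k\rangle^2\ge\operatorname{avg}_k\langle\bar w_k,x_k\rangle^2\ge\operatorname{avg}_k r_k/2-16\nu/n .$$
Add the two bounds. ∎

### C.2 The divergence from the truth decreases

**Lemma C.2.** Let $\Gamma\succ0$, $\Gamma^+=\mathsf M(\Gamma)$ and $R\ge\max\{d,\operatorname{tr}K\}$. Then
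$$D(\Sigma,\Gamma^+)-D(\Sigma,\Gamma)\le-\frac{c\,\hat L(\Gamma)}{R}+\frac{CR^2\nu}{n}.$$

*Proof.* By Lemma C.1, $K^+=(\Gamma^+)^{-1}$ exists and $\operatorname{tr}K^+\le2\operatorname{tr}K+4d\le6R$. Put
$$h=D(\Gamma^+,\Gamma),\qquad W_k=K_k\Gamma K^+,\qquad J_k=\|W_k-\Pi_k\|_F^2 .$$

*Step 1: an exact expression.* By the definition of $D$,
$$D(\Sigma,\Gamma^+)-D(\Sigma,\Gamma)+h=\operatorname{tr}K^+-\operatorname{tr}K+\operatorname{tr}(K\Gamma^+)-d .$$
Formula (1) gives $\operatorname{tr}(K\Gamma^+)-d=\operatorname{avg}_k[x_k^\top K_kx_k-s_k]$. It also gives
$$\operatorname{tr}K^+=2\operatorname{tr}K^+-\operatorname{tr}(K^+\Gamma^+K^+)=2\operatorname{tr}K^+-\operatorname{avg}_k\big[\|W_k^\top x_k\|^2+v_k\big],$$
where $v_k=\|Q_k\Gamma^{1/2}K^+\|_F^2$ and $Q_k=I-\Gamma^{1/2}K_k\Gamma^{1/2}$ is a projection. Hence
$$D(\Sigma,\Gamma^+)-D(\Sigma,\Gamma)+h=\operatorname{avg}_k\big[b_k+x_k^\top(K_k-W_kW_k^\top)x_k\big],\tag{7}$$
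with $b_k=2\operatorname{tr}K^+-\operatorname{tr}K-v_k-s_k\le12R$.

Expanding a square gives
$$0\le\|Q_k(\Gamma^{1/2}K^+-K^{1/2})\|_F^2=v_k-2(\operatorname{tr}K^+-\operatorname{tr}W_k)+\operatorname{tr}K-\operatorname{tr}K_k .$$
So $b_k\le2\operatorname{tr}W_k-\operatorname{tr}K_k-s_k$. Since $\Pi_kW_k=W_k$, we obtain
$$b_k+\operatorname{tr}(K_k-W_kW_k^\top)\le2\operatorname{tr}W_k-s_k-\|W_k\|_F^2=-J_k.\tag{8}$$

*Step 2: relating $J_k$ to the loss.* We claim that
$$\beta_k^2\le C(J_k+R^2h),\qquad\min\{1,\beta_k^2\}\le C(\min\{1,J_k\}+Rh).\tag{9}$$
We have
$$W_k-K_k=K_k\Gamma^{1/2}\,(\Gamma^{1/2}K^+\Gamma^{1/2}-I)\,K^{1/2},\qquad\|K_k\Gamma^{1/2}\|^2=\|K_k\| .$$
If $h\le1/20$, then (5) yields
$$\beta_k^2\le2J_k+16\|K_k\|Rh .\tag{10}$$
As $\|K_k\|\le R$, this proves the first claim when $h\le1/20$. Otherwise $\beta_k^2\le\|K_k\|_F^2+s_k\le2R^2\le40R^2h$.

The second claim is trivial if $Rh>1/64$. Otherwise substitute $\|K_k\|\le1+\beta_k\le2+\beta_k^2$ in (10) to get $\beta_k^2\le3J_k+43Rh$.

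*Step 3: the sampling error.* Define
$$A_k=K_k-\min\{1,\,14R/\|W_k\|_F^2\}\,W_kW_k^\top ,$$
where the minimum is $1$ if $W_k=0$. Then $K_k-W_kW_k^\top\preceq A_k$ and $\|A_k\|_F\le15R$.

Let $\eta=c_0/R^2$ for a small absolute constant $c_0$, so that $\|\eta A_k\|\le1/8$. Regard $K^+$ as a free symmetric matrix. Then $(\eta A_k)$ is a tame family with parameter $(\Gamma,K^+,R)$. By Lemmas B.1 and B.2, the right side of (7) is at most
$$\operatorname{avg}_k\big[b_k+\operatorname{tr}A_k+4\eta\|A_k\|_F^2\big]+\frac{\nu}{\eta n}.$$
We bound each bracket in two cases.

If $\|W_k\|_F^2>14R$, the bracket is at most $12R+R-14R+900c_0\le-1/2$.

If $\|W_k\|_F^2\le14R$, then $A_k=K_k-W_kW_k^\top$. The identity
$$W_kW_k^\top-\Pi_k=(W_k-\Pi_k)W_k^\top+\Pi_k(W_k-\Pi_k)^\top$$
and (9) give $\|A_k\|_F^2\le C(RJ_k+R^2h)$. By (8), the bracket is at most $-J_k/2+h/2$ when $c_0$ is small.

In both cases the bracket is at most $-\frac12\min\{1,J_k\}+\frac h2$. Therefore
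$$D(\Sigma,\Gamma^+)-D(\Sigma,\Gamma)\le-\frac h2-\frac12\operatorname{avg}_k\min\{1,J_k\}+\frac{R^2\nu}{c_0n}.$$
Now apply the second claim of (9), and then (3). ∎

### C.3 The derivative toward the truth

Let $\partial(\Gamma)$ be the derivative of $F$ at $\Gamma$ in the direction $\Sigma-\Gamma$. Since $\nabla F=K(\Gamma-\mathsf M(\Gamma))K$,
$$\partial(\Gamma)=\operatorname{tr}\big((\Gamma-\mathsf M(\Gamma))(K^2-K)\big)=\operatorname{avg}_k\big[\operatorname{tr}K_k-s_k-x_k^\top(K_k^2-K_k)x_k\big].$$

**Lemma C.3.** If $\Gamma\succ0$ and $\|K\|\le n$, then
$$\partial(\Gamma)\le-\hat L(\Gamma)/8+64(1+\|K\|)\nu/n .$$

*Proof.* The family $A_k=-\eta(K_k^2-K_k)$ is tame on the set of parameters $(\Gamma,\eta)$ with $\|K\|\le n$ and $\eta=1/(64(1+\|K\|))$.

For each eigenvalue $a$ of $K_k$ on the range of $\Pi_k$, put $u=\min\{\eta a(a-1),1/16\}$. Note that $|u|\le1/16$. Replacing the eigenvalue $-\eta a(a-1)$ of $A_k$ by $-u$ can only increase $\Lambda$. So Lemma B.1 gives
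$$\eta(\operatorname{tr}K_k-s_k)+\Lambda(A_k)\le\sum_a\big[\eta(a-1)-u+4u^2\big].$$

If $u=1/16$, the summand is at most $\frac1{64}-\frac1{16}+\frac1{64}=-\frac1{32}$. Otherwise $\eta a^2\le\frac1{16}+\frac1{64}$, and the summand equals
$$-\eta(a-1)^2(1-4\eta a^2)\le-\eta(a-1)^2/2 .$$
Hence the sum is at most $-\frac\eta2\min\{1,\beta_k^2\}$. Apply Lemma B.2, divide by $\eta$, and use (3). ∎

In particular, every stationary point of $F$ with $\|K\|\le n$ has $L(\Gamma)\le C(1+\|K\|)\nu/n$.

### C.4 The value of the likelihood

Let $\psi_k=\sum_a\varphi(a)$, where $a$ ranges over the eigenvalues of $K_k$ on the range of $\Pi_k$. Put $\hat\psi(\Gamma)=\operatorname{avg}_k\psi_k$.

**Lemma C.4.** If $\Gamma\succ0$ and $R\ge\max\{1,\|K\|\}$, then
$$|F(\Gamma)-F(\Sigma)-\hat\psi(\Gamma)|\le\hat\psi(\Gamma)/2+16R\nu/n .$$

*Proof.* The expression inside the absolute value equals
$$\operatorname{avg}_k\big[x_k^\top(K_k-\Pi_k)x_k-\operatorname{tr}(K_k-\Pi_k)\big].$$
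Apply Lemmas B.1 and B.2 to the two families $\pm(K_k-\Pi_k)/(16R)$, with parameter $(\Gamma,R)$. They bound its absolute value by $\operatorname{avg}_k\beta_k^2/(4R)+16R\nu/n$. By (4), $\beta_k^2\le2R\psi_k$. ∎

## Appendix D: Proof of Theorem 3.5

Put $R=6\rho$. By (4), $D(\Sigma,\Gamma)\le2\rho$ implies $\operatorname{tr}K\le4\rho+2d\le R$.

Choose the constant $c$ in the theorem small enough that $T$ times the error term of Lemma C.2 is at most $\rho$. Induction with Lemmas C.1 and C.2 then shows that $\Gamma_t\succ0$ and $D(\Sigma,\Gamma_t)\le2\rho$ for all $t\le T$. Summing Lemma C.2 and using $D\ge0$ gives
$$\sum_{t<T}\hat L(\Gamma_t)\le C\rho^2 .$$
Fix $t<T$ with $\hat L(\Gamma_t)\le C\rho^2/T$.

Consider $\psi_k$ at this iterate. If $\beta_k\le1/2$, then $\psi_k\le\beta_k^2$ by (4). In every case $\psi_k\le D(\Sigma,\Gamma_t)\le2\rho$, because marginalization does not increase KL divergence. Together with (3), these bounds give
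$$\hat\psi(\Gamma_t)\le C\rho\,\hat L(\Gamma_t)\le C\rho^3/T .$$

By (2), $F(\Gamma_T)\le F(\Gamma_t)$. Applying Lemma C.4 at both iterates gives
$$\hat\psi(\Gamma_T)\le3\hat\psi(\Gamma_t)+64R\nu/n\le C\rho^3/T ,$$
where we used $\rho\nu/n\le c/T$.

Finally, (4) gives $\varphi(a)\ge\frac14\min\{1,(a-1)^2\}$. So $\hat L(\Gamma_T)\le16\hat\psi(\Gamma_T)$ by (3). Lemma 3.4 completes the proof. ∎

## Appendix E: Proof of Theorem 4.1

Note that $\lambda\le1/2$. For one step of the algorithm, write
$$\Gamma=\Gamma_t,\qquad\Gamma^+=\Gamma_{t+1},\qquad H=\mathsf M(\Gamma)/(1-\lambda),\qquad N=H-\Gamma^+\succeq0,$$
and let $K^+=(\Gamma^+)^{-1}$.

In the original coordinates, truncating the eigenvalues gives $K^+\preceq H^{-1}+\sigma^{-2}I$ and $NK^+=K^+N=\sigma^{-2}N$. Since $\Gamma\preceq\sigma^2I$ and $\Sigma\preceq\sigma^2I$, it follows that
$$K^+\preceq H^{-1}+\Sigma^{-1},\qquad\operatorname{tr}\big(N(K-K^+)\big)\ge0,\qquad\operatorname{tr}\big(N(K^+-K^+\Sigma K^+)\big)\ge0.\tag{11}$$
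All three statements are preserved by whitening.

**The iterates do not collapse.** By Lemma C.1,
$$H^{-1}\preceq\frac{1-\lambda}{1-\lambda/2}(K+2I)\preceq(1-\lambda/2)(K+2I).$$
So (11) gives $\|K^+\|\le(1-\lambda/2)\|K\|+3$. Initially $\|K\|\le1$. By induction, $\|K\|\le6/\lambda\le n$ at every iterate. Equivalently, $\Sigma\preceq n\Gamma_t$ for all $t$.

**The algorithm stops.** Let $F_\lambda(\Gamma)=F(\Gamma)-\lambda\log\det\Gamma$. Inequality (2) gives
$$F_\lambda(\Gamma)-F_\lambda(\Gamma^+)\ge(1-\lambda)\big[D(H,\Gamma)-D(H,\Gamma^+)\big].$$
The bracket equals $D(\Gamma^+,\Gamma)+\operatorname{tr}(N(K-K^+))$. By (11), every step before stopping decreases $F_\lambda$ by at least $n^{-6}/2$.

We also have $\Gamma_0/(n\kappa)\preceq\Gamma_t\preceq\Gamma_0$. So the penalty term is never below its initial value, and the log-determinant part of $F$ falls by at most $d\log(n\kappa)$. The quadratic part of $F$ is nonnegative, and is initially at most $2d$ by (6). The total decrease is therefore at most $2d+d\log(n\kappa)$, which proves the iteration bound.

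**The output is accurate.** At the stopping step, write $K^+=K^{1/2}(I+E)K^{1/2}$. By (5), $\|E\|\le3n^{-3}$. Since $\Gamma-\mathsf M(\Gamma)=\lambda\Gamma+(1-\lambda)(\Gamma-\Gamma^+-N)$,
$$\partial(\Gamma)=\lambda(\operatorname{tr}K-d)+(1-\lambda)\Big[\operatorname{tr}\big((\Gamma-\Gamma^+)(K^2-K)\big)+\operatorname{tr}\big(N(K-K^2)\big)\Big].$$

The first trace in the bracket equals $\operatorname{tr}\big((I-(I+E)^{-1})(K-I)\big)$. Its absolute value is at most $2nd\|E\|$.

For the second trace, observe that
$$\big(K^+-(K^+)^2\big)-(K-K^2)=K^{1/2}(E-EK-KE-EKE)K^{1/2},$$
where the middle factor has norm at most $4n\|E\|$. By (1) and (6),
$$\operatorname{tr}(KN)\le2\operatorname{tr}(K\mathsf M(\Gamma))\le2(d+2nd)\le6nd .$$
The last statement of (11) now gives $\operatorname{tr}(N(K-K^2))\ge-24n^2d\|E\|$.

Combining these bounds, and using $\nu\ge2d$,
$$\partial(\Gamma)\ge\lambda(\operatorname{tr}K-d)-78d/n\ge\lambda(\operatorname{tr}K-d-1).$$
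On the other hand, Lemma C.3 gives $\partial(\Gamma)\le-\hat L(\Gamma)/8+\lambda(1+\operatorname{tr}K)$. Hence $\hat L(\Gamma)\le8\lambda(d+2)$. Lemma 3.4 completes the proof. ∎

## Appendix F: Proof of Theorem 4.2

We work in the original coordinates. It suffices to obtain error $C\epsilon$ and then rescale $\epsilon$.

### F.1 Initialization

We need a matrix $G^0\succeq\Sigma$ and a number $\kappa_0$ with
$$\mathbb P_S[G^0_S\preceq\kappa_0\Sigma_S]\ge1-\epsilon .$$
If $\log\kappa\le d$, take $G^0=\sigma^2I$ and $\kappa_0=\kappa$.

Otherwise run inflated EM with $\delta=0.01$ on $n_1=\tilde O(d^3/\epsilon)$ samples, so that $L(\hat\Gamma)\le\epsilon$. Take $G^0=n_1\hat\Gamma$ and $\kappa_0=2n_1$. These have the required property, because $\ell_S(\hat\Gamma)<1$ implies $\hat\Gamma_S\preceq2\Sigma_S$. We condition on the success of this step.

Put
$$J=1+\lceil\log_4\kappa_0\rceil,\quad p=C\log(dJ/\epsilon),\quad m=\lceil2048p^2d^2/\epsilon\rceil,\quad m'=\lceil Cd^2\log(d/\epsilon)/\epsilon^2\rceil .$$
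Draw $2J$ fresh batches of size $m$ and a final batch of size $m'$. The total sample size is as stated in the theorem. Take the constant in $p$ large enough that $2J(2Jm+m')e^{-p}\le0.01$.

### F.2 Refining the weights

We maintain a positive definite weight $G_S$ for each mask, starting from $G^0_S$. The weights are defined for all masks, but the algorithm evaluates them only at sampled ones. Call $G_S$ *valid* if $\Sigma_S\preceq G_S$. On symmetric matrices, define the linear map
$$\mathcal T_S(V)=G_S^{-1/2}V_SG_S^{-1/2}.$$

Each of the $2J$ rounds uses one batch. Let $\hat V$ minimize
$$\sum_k\|\mathcal T_{S_k}(V-X_kX_k^\top)\|_F^2\tag{12}$$
over symmetric $V$, where the sum is over the batch. This uses only observed entries. Put $\mathcal H=\sum_k\mathcal T_{S_k}^*\mathcal T_{S_k}$. Define
$$\tau_S=\operatorname{tr}(\mathcal T_S\mathcal H^\dagger\mathcal T_S^*)$$
if $\ker\mathcal H\subseteq\ker\mathcal T_S$, and $\tau_S=\infty$ otherwise.

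Say that the round *covers* $S$ if $\tau_S\le(32p)^{-2}$. For each covered mask, replace $G_S$ by $\hat V_S+G_S/8$, provided this matrix is positive definite. Leave all other weights unchanged.

**Covered masks improve.** Condition on all sampled masks and on the earlier batches, and suppose the current weights are valid at all sampled masks.

The noise terms $\xi_k=\mathcal T_{S_k}(X_kX_k^\top-\Sigma)$ are independent and centered. By validity, $G_{S_k}^{-1/2}(X_k)_{S_k}$ is the image of $x_k$ under a linear contraction. So Lemma B.1 shows that the covariance operator of $\xi_k$ is at most $2I$.

For a covered mask $S$, the error
$$Z=\mathcal T_S(\hat V-\Sigma)=\mathcal T_S\mathcal H^\dagger\sum_k\mathcal T_{S_k}^*\xi_k$$
therefore satisfies $\mathbb E\|Z\|_F^2\le2\tau_S$. Its entries are polynomials of degree at most two in Gaussian variables. For such a polynomial $f$ and $p\ge2$, hypercontractivity gives $\|f\|_p\le(p-1)\|f\|_2$ [Jan97]. Minkowski's inequality extends this bound to $\|Z\|_F$. By Markov's inequality, except with probability $e^{-p}$,
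$$\|Z\|_F\le4p\sqrt{\tau_S}\le1/8 .$$
When this holds, the update is made, and
$$\Sigma_S\preceq G_S^{\rm new}\preceq\Sigma_S+G_S/4.\tag{13}$$

A union bound over the first round and sampled mask at which (13) fails shows that, with probability at least $0.99$, it never fails. On this event all sampled masks keep valid weights. Moreover, if a sampled mask satisfies $G_S^0\preceq\kappa_0\Sigma_S$ and is covered at least $J$ times, its final weight satisfies
$$\Sigma_S\preceq G_S\preceq(4/3+4^{-J}\kappa_0)\Sigma_S\preceq3\Sigma_S.\tag{14}$$

**Most masks are covered.** Now condition only on the earlier batches, which fix the weights. Draw $S\sim\mathcal D$ independently of the current batch, and let
$$\tau_S'=\operatorname{tr}\big(\mathcal T_S(\mathcal H+\mathcal T_S^*\mathcal T_S)^\dagger\mathcal T_S^*\big).$$
The corresponding scores of all $m+1$ masks are exchangeable and sum to the rank of $\mathcal H+\mathcal T_S^*\mathcal T_S$. Hence $\mathbb E\tau'_S\le d^2/m$.

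If $\tau_S<\infty$, then $\tau_S'=\sum_it_i/(1+t_i)$, where the $t_i$ are the eigenvalues of $\mathcal T_S\mathcal H^\dagger\mathcal T_S^*$. If $\tau_S=\infty$, take $V\in\ker\mathcal H$ with $\mathcal T_SV\ne0$. The operator defining $\tau_S'$ fixes $\mathcal T_SV$, so $\tau_S'\ge1$. In either case $\tau'_S\ge\frac12\min\{1,\tau_S\}$.

By Markov's inequality, a round fails to cover $S$ with probability at most $2048p^2d^2/m\le\epsilon$. So $S$ is covered in fewer than $J$ of the $2J$ rounds with probability at most $2\epsilon$.

It follows that each mask of the final batch fails the two conditions preceding (14) with probability at most $3\epsilon$. With probability at least $0.99$, at most a $300\epsilon$ fraction of that batch fails them.

### F.3 The final estimate

Using the final weights and the final batch, minimize (12) over $0\preceq V\preceq\sigma^2I$ to additive accuracy $d^2$. Call the result $\hat\Gamma$. This is a convex program, and it and all preceding steps take $\operatorname{poly}(n,\log\kappa)$ time.

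The fitted values $(\mathcal T_{S_k}V)_k$ lie in a subspace of dimension at most $d^2$. When the weights are valid, the projection of the noise $(\xi_k)$ onto this subspace has expected squared norm at most $2d^2$.

The feasible set is convex and contains $\Sigma$, and projection onto a convex set is nonexpansive. So the fitted values of an exact minimizer differ from those of $\Sigma$ by at most the norm of the projected noise. By strong convexity in the fitted values, the optimization error adds at most $d$. Thus, with probability at least $0.99$,
$$\frac1{m'}\sum_k\|\mathcal T_{S_k}(\hat\Gamma-\Sigma)\|_F\le\frac{Cd}{\sqrt{m'}}\le C\epsilon .$$

For a mask satisfying (14), we have $\sqrt{\ell_S(\hat\Gamma)}\le3\|\mathcal T_S(\hat\Gamma-\Sigma)\|_F$. Every other mask has loss at most one. Hence
$$\frac1{m'}\sum_k\sqrt{\ell_{S_k}(\hat\Gamma)}\le C\epsilon .$$

Apply Lemma 3.4 to the final batch, with $\alpha=1/2$ and $\delta=0.1$. It gives $\mathbb E_S\sqrt{\ell_S(\hat\Gamma)}\le C\epsilon$. After rescaling $\epsilon$ this is less than one, which forces $\hat\Gamma_{11}>0$, so $\mathcal N_{\hat\Gamma}$ is defined. Lemma 3.3 gives $\operatorname{TV}(\hat\Gamma)\le C\epsilon$. The failure probabilities sum to at most $0.05$. ∎
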